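\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Tests for the dimension of the non-Gaussian subspace when the number of variables grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test for the dimension of the non-Gaussian subspace based on fourth order blind identification (FOBI) has been justified for a fixed number $p$ of variables. We let $p$ grow with the sample size $n$, keeping the signal dimension fixed. The test keeps its asymptotic level for all $p=o(n)$. In the presence of a signal, it is consistent and has exact limiting size if and only if $p^2/n\to0$. For $p\le n^{1-\varepsilon}$ we find the limiting law of the statistic for every hypothesized dimension, also for weak signals, and use it to correct the test.
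\end{abstract}

\begin{IEEEkeywords}
Fourth order blind identification (FOBI), high-dimensional asymptotics, non-Gaussian component analysis.
\end{IEEEkeywords}

\section{Introduction}

We work in the model of non-Gaussian component analysis (NGCA) \cite{Blanchard}. The observations $x_1,\dots,x_n$ are independent copies of
\[
x=Az+b,\qquad z=(z_1',z_2')',
\]
with an invertible $p\times p$ matrix $A$. The signal $z_1\in\mathbb R^q$ has mean zero and covariance $I_q$, and it is independent of the noise $z_2\sim N_{p-q}(0,I_{p-q})$. The problem is to test hypotheses on $q$. Here $q$ is fixed, while $p$ and the law of $z_1$ may depend on $n$.

FOBI \cite{Cardoso} is built on the matrix $E(\|z\|^2zz')$, whose eigenvalues can be computed from the law of $x$. After subtraction of $(p+2)I_p$, this matrix vanishes except for the signal block
\[
K=E(\|z_1\|^2z_1z_1')-(q+2)I_q .
\]
Nordhausen, Oja, Tyler and Virta \cite{NOTV} test the hypothesis $H_{0,k}:q=k$ with the $p-k$ sample eigenvalues nearest to $p+2$. Their Theorem~1 is for fixed $p$, finite fourth moments and nonsingular $K$. It states consistency for $k<q$, a limiting combination of chi squared variables for $k=q$, and an upper bound for $k>q$. Related tests appear in \cite{NOT,RN}, and a resampling test based on projection pursuit in \cite{JRM}. To our knowledge, all limiting distributions available for these tests are for fixed $p$.

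In growing dimension, essentially the same matrix has been used to find a vector planted in a random subspace \cite{HSSS,MW} and for clustering \cite{DDW}. For a signal of constant kurtosis, these papers prove recovery when $n$ exceeds $p^2$ by a polylogarithmic factor. Lower bounds for low-degree polynomials suggest that the order $p^2$ cannot be improved in general by fast algorithms \cite{MW,AY}. These are results on rates, and they do not give the size or the limiting power of a test for $q$. For the simpler sphericity and subsphericity tests on covariance matrices, such a theory is in \cite{LW,Schott}.

We supply that theory for the FOBI test, with no moment assumption beyond that of \cite{NOTV}. The main step is a central limit theorem for all $p=o(n)$. The difficulty is that the relative fluctuations of the statistic have order $1/p$, whereas whitening changes the data by a relative amount $\sqrt{p/n}$, which can be much larger. We use the fact that, given the signal, the moments of the relevant statistics are polynomials in the noise dimension. Their limits for fixed $p$, together with upper bounds for $p$ of order $n$, determine their limits in between. Polynomial dependence on a dimension is exploited in a different way in \cite{CGTV}.

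Section~\ref{sec:stat} defines the statistic and Section~\ref{sec:asy} gives its limiting law. A corrected test and the bootstrap test are treated in Section~\ref{sec:boot}, and Section~\ref{sec:final} discusses the scope of the results. The main proofs are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The standard normal distribution function is $\Phi$, and $u_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$. A GOE matrix is symmetric with independent centered normal entries on and above the diagonal, of variance $2$ and $1$, respectively.

\section{Test statistic for the dimension}\label{sec:stat}

Let $\widehat S$ be the sample covariance matrix with divisor $n$, and put $\hat z_i=\widehat S^{-1/2}(x_i-\bar x)$ and
\[
\widehat R=\frac1n\sum_{i=1}^n\|\hat z_i\|^2\hat z_i\hat z_i',\qquad
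\hat\sigma_1=\frac1n\sum_{i=1}^n\|\hat z_i\|^4-p^2+8 .
\]
Order the eigenvalues of $\widehat R-(p+2)I_p$ so that $|\lambda_1|\ge\dots\ge|\lambda_p|$. The statistic is
\[
T_k=\frac1{p-k}\sum_{j>k}\lambda_j^2 .
\]
Up to scaling, this is the form given in \cite{RN}. In \cite{NOTV} it is written as a minimum over subspaces, a point we return to in Section~\ref{sec:final}.

Let $\nu=(p-k)(p-k+1)/2$. The \emph{asymptotic test} of \cite{NOTV} rejects $H_{0,k}$ when $n(p-k)T_k$ exceeds the upper $\alpha$-quantile of
\begin{equation}\label{eq:Ck}
2\hat\sigma_1\chi^2_{\nu-1}+\bigl(2\hat\sigma_1+4(p-k)\bigr)\chi^2_1 ,
\end{equation}
where the chi squared variables are independent and $\hat\sigma_1$ is held fixed. For growing $p$ we standardize the statistic as
\[
Z_k=\frac{n(p-k)T_k-\hat\sigma_1(p-k)(p-k+1)}{2\hat\sigma_1(p-k)} .
\]
All these quantities are affine invariant.

\section{Asymptotic test for dimension}\label{sec:asy}

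Let $\kappa_1,\dots,\kappa_q$ be the eigenvalues of $K$, with $|\kappa_1|\ge\dots\ge|\kappa_q|$. For independent signal components they are the excess kurtoses. We assume that \emph{one} of the following holds as $n\to\infty$.
\begin{itemize}
\item[(A1)] $\|z_1\|^4$ is uniformly integrable and $\liminf|\kappa_q|>0$.
\item[(A2)] $E\|z_1\|^8$ is bounded.
\end{itemize}
Condition (A1) covers every fixed signal law with finite fourth moments and nonsingular $K$. Condition (A2) puts no restriction on $K$ and includes $q=0$.

The natural unit for the eigenvalues is $\tau=p\sqrt{2/n}$. After passing to a subsequence, we may suppose that
\[
|\kappa_j|/\tau\to\theta_j\in[0,\infty],\qquad j\le q .
\]
Put $\theta_j=0$ for $j>q$, and define
\[
\mu_k=\frac12\sum_{j>k}\theta_j^2-\frac12\sum_{j\le k}\psi(\theta_j),\qquad
\psi(\theta)=\begin{cases}2-\theta^2,&0\le\theta\le1,\\ \theta^{-2},&1<\theta\le\infty.\end{cases}
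\]

\begin{theorem}\label{th:main}
Assume (A1) or (A2), and let $p\to\infty$ with $p/n\to0$. Then $\hat\sigma_1/p\to_P2$, and there are random variables $\zeta_n\to_dN(0,1)$ such that the following hold for every fixed $k\ge0$.
\begin{itemize}
\item[(i)] If $\theta_{k+1}=\infty$, then $Z_k\to_P\infty$.
\item[(ii)] If $\theta_{k+1}<\infty$, and either $k=0$ or $p\le n^{1-\varepsilon}$ for some $\varepsilon>0$, then
\[
Z_k=\zeta_n+\mu_k+o_P(1)\to_dN(\mu_k,1).
\]
\item[(iii)] If $\theta_{k+1}<\infty$, then $Z_k\le\zeta_n+\mu_k+o_P(1)$ with no further condition on $p$.
\end{itemize}
\end{theorem}

Since $\hat\sigma_1/p\to_P2$, the asymptotic test rejects when $Z_k>u_\alpha+o_P(1)$. Its rejection probability $\pi_k$ therefore tends to $1-\Phi(u_\alpha-\mu_k)$ in case (ii).

\begin{corollary}\label{cor:test}
Let $p\to\infty$ with $p/n\to0$.
\begin{itemize}
\item[(i)] Under (A1) or (A2), $\limsup\pi_k\le\alpha$ for all $k\ge q$.
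\item[(ii)] Under (A1) with $q\ge1$, $\pi_q\to\alpha$ if and only if $p^2/n\to0$.
\item[(iii)] Under (A1) and for $k<q$, $\pi_k\to1$ if and only if $p^2/n\to0$. If $p^2/n\to\infty$, then $\limsup\pi_k\le\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
Argue along subsequences on which the $\theta_j$ exist. We have $\mu_k\le0$ if $k\ge q$, and also if $p^2/n\to\infty$. Under (A1), all of $\theta_1,\dots,\theta_q$ are infinite if $p^2/n\to0$. Otherwise they are all finite along some subsequence, and there $\mu_q<0$ and $\mu_k<\infty$.
\end{proof}

Because the signal law may vary with $n$, part (i) is uniform over all signals with a given bound on $E\|z_1\|^8$, however small their kurtoses are. Under (A1) and $p^2/n\to0$, the limit of $Z_k$ for $k>q$ is $N(q-k,1)$. A test of nominal size $0.05$ then rejects $H_{0,q+1}$ with limiting probability $0.004$.

As an example of the critical regime, take independent $\chi_1^2$, exponential and uniform signals, as in model M3 of \cite{NOTV}, and let $p^2/n\to1/2$. Then $(\theta_1,\theta_2,\theta_3)=(12,6,1.2)$. At $\alpha=0.05$ the limiting size for $H_{0,3}$ is $0.022$, and the limiting power for $H_{0,2}$ is $0.17$.

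For $k=q=0$, Theorem~\ref{th:main} shows that the kurtosis test of normality of \cite{KTO}, calibrated with $\hat\sigma_1$, has exact limiting size for all $p=o(n)$. The theorem does not extend to $p$ of order $n$.

\begin{proposition}\label{prop:sharp}
Let $q=0$ and $p/n\to c\in(0,1/2)$. Then $Z_0$ is tight, and each of its subsequential limiting laws has mean $-c(13-11c)/\{2(1-c)\}<0$.
\end{proposition}

\section{Corrected and bootstrap tests for dimension}\label{sec:boot}

The negative part of $\mu_k$ is the price of estimating the signal subspace, and it can be partly removed. Put $\rho(\theta)=\theta+1/\theta$ for $\theta>1$ and $\rho(\theta)=2$ for $\theta\le1$. The proof of Theorem~\ref{th:main} shows that, for $p\le n^{1-\varepsilon}$ and fixed $j$,
\begin{equation}\label{eq:eig}
|\lambda_j|/\tau\to_P\rho(\theta_j).
\end{equation}
This is the familiar transition for spiked random matrices \cite{BBP,BGN}. Let $\hat\theta_j\ge1$ solve $\rho(\hat\theta_j)=\max(2,|\lambda_j|/\tau)$, and put
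\[
\widetilde Z_k=Z_k+\frac12\sum_{j\le k}\hat\theta_j^{-2}.
\]
The added term is an analogue of Lawley's correction for principal components \cite{Lawley}.

\begin{corollary}
Parts (i)--(iii) of Theorem~\ref{th:main} hold for $\widetilde Z_k$ with $\mu_k$ replaced by
\[
\frac12\sum_{j>k}\theta_j^2-\frac12\sum_{j\le k}\max(1-\theta_j^2,0).
\]
Hence the test that rejects when $\widetilde Z_k>u_\alpha$ keeps its asymptotic level for $k\ge q$. For $k=q\ge1$ its size tends to $\alpha$ whenever $\liminf n\kappa_q^2/p^2\ge2$.
\end{corollary}

\begin{proof}
Where \eqref{eq:eig} applies, $\hat\theta_j\to_P\max(\theta_j,1)$. Along a subsequence with $p>n^{2/3}$ all $\theta_j$ are zero, and we use $\hat\theta_j^{-2}\le1$.
\end{proof}

The bootstrap of \cite{NOTV} for $H_{0,k}$ resamples the vectors of the first $k$ FOBI components and replaces the other components by independent standard normal variables. Let $Z_k^*$ be computed from such a sample.

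\begin{corollary}\label{cor:boot}
Assume (A1), $p\to\infty$ and $p^2/n\to0$. Then
\[
\sup_t\bigl|\mathbb P(Z_q^*\le t\mid x_1,\dots,x_n)-\Phi(t)\bigr|\to_P0 .
\]
The test that compares $Z_q$ with its upper bootstrap $\alpha$-quantile therefore has limiting size $\alpha$.
\end{corollary}

\section{Final remarks}\label{sec:final}

In \cite{NOTV}, $(p-k)T_k$ is displayed as the minimum of $\|U'(\widehat R-(p+2)I_p)U\|_F^2$ over $p\times(p-k)$ matrices $U$ with orthonormal columns. This agrees with the eigenvalue form, which is also the one described in the last section of that paper, when the columns are required to be eigenvectors. The requirement matters because the matrix is indefinite. By the interlacing theorem and its converse \cite{FP}, the unrestricted minimum discards the $k$ largest positive and the $k$ most negative eigenvalues. In the setting of Corollary~\ref{cor:boot} with $k=q$, our proof shows that it discards $q$ further eigenvalues of modulus $(2+o_P(1))\tau$. The limit of $Z_q$ would then be $N(-2q,1)$, so \eqref{eq:Ck} is the right calibration only for the eigenvalue form.

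Two questions are left open. We have not treated a growing $q$. Also, for $k\ge1$ and $p=n^{1-o(1)}$ we prove only the upper bound in Theorem~\ref{th:main}(iii). That bound is enough to show that the test keeps its level there and has no limiting power beyond $\alpha$.

\section{Appendix: Proof of Theorem~\ref{th:main}}

\subsection{Conditioning on the signal}

By invariance, take $A=I_p$ and $b=0$. Center the signal observations, whiten them by their own sample covariance matrix, and divide them by $\sqrt n$. This is possible with probability tending to one, and it gives the rows $y_i'$ of an $n\times q$ matrix $Y$. Let $\bar Y=(n^{-1/2}1_n,Y)$ have rows $\bar y_i'$, and put
\begin{gather*}
Q=\bar Y\bar Y',\qquad P=I_n-Q,\qquad N=n-q-1,\qquad s_i=Q_{ii},\\
a_i=s_i-\frac{q+1}n,\qquad v_n=n\sum_ia_i^2,\qquad \widetilde K=n\sum_ia_iy_iy_i'-2I_q .
\end{gather*}
Then $P$ is a projection of rank $N$ and $\widetilde K$ is the sample version of $K$. Moreover $s_i\ge1/n$, $\sum s_i=q+1$, $\sum a_i=0$ and $|a_i|\le(q+1)s_i$.

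Under either assumption, the sample moments of the signal up to order four are consistent, and the largest norm of a signal observation is $o_P(n^{1/4})$. Under (A2) we also have $\widetilde K-K=O_P(n^{-1/2})=o_P(\tau)$ and $n^2\sum s_i^3=O_P(1)$. By conditioning and passing to subsequences, it is therefore enough to treat \emph{nonrandom} signals for which
\begin{equation}\label{eq:signal}
\sum_is_i^2=O(n^{-1}),\qquad \max_is_i=o(n^{-1/2}),\qquad v_n\to v,
\end{equation}
the singular values of $\widetilde K/\tau$ tend to $\theta_1,\dots,\theta_q$, and either
\[
\text{(a)}\ \ n^2\sum_is_i^3=o(p),\qquad\text{or}\qquad\text{(b)}\ \ \tau\to0\ \text{ and }\ \|\widetilde K^{-1}\|=O(1).
\]
Indeed, (A2) gives (a). Under (A1) we have (b) if $\tau\to0$, while (a) follows from \eqref{eq:signal} if $\liminf\tau>0$.

Let $m=p-q$, and let $G$ be the $n\times m$ noise matrix, with rows $g_i'$. Put $c=m/n$ and
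\[
\Sigma=\frac{G'PG}n,\qquad V=PG(n\Sigma)^{-1/2},\qquad \Pi=VV',\qquad \Omega=\Pi-cI_n,\qquad d_i=a_i+\Omega_{ii}.
\]
The matrix $V$ is a uniformly distributed orthonormal frame in the range of $P$. It is independent of the Wishart matrix $n\Sigma$, which has $N$ degrees of freedom, and $\|\Sigma-I_m\|\to_P0$ when $m/n\to0$.

The columns of $(Y,V)$ form an orthonormal basis for the span of the centered variables. Hence $\|\hat z_i\|^2=p+nd_i$, $\sum d_i=0$ and $\hat\sigma_1=n\sum d_i^2+8$. Let $\Delta_0=\diag(n\Omega_{ii}-2)$ and $\Delta_1=\diag(na_i)$. Then $\widehat R-(p+2)I_p$ is orthogonally similar to
\begin{equation}\label{eq:block}
(Y,V)'(\Delta_0+\Delta_1)(Y,V)=\begin{pmatrix}L&B'\\B&M\end{pmatrix}.
\end{equation}
For $j=0,1$ write $B_j=V'\Delta_jY$ and $M_j=V'\Delta_jV$, and define
\[
F=n\|M\|_F^2-m(m+1)\hat\sigma_1,\qquad \zeta_n=F/(4m^2).
\]

In Lemmas~\ref{lem:transfer}--\ref{lem:uniform} we keep the sequence of signals, but treat $m$ as a free parameter with $1\le m\le n/2$. The notation $X=O_*(t)$ means that $\|X\|_r\le C_rt$ for every $r$ and all large $n$, uniformly in the observation indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older.

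\subsection{From fixed to growing dimension}

Call a family $X_{n,m}$ \emph{polynomial} if it is a polynomial in $m$ and the entries of $\Pi$ and $GG'$, of degree bounded in $n$. The coefficients are nonrandom and may depend on $n$ and the signal, but not on $m$.

\begin{lemma}\label{lem:transfer}
Let $X_{n,m}$ be polynomial and let $e\ge0$ be an integer. Suppose that $X_{n,m}=O_*(1)$ for each fixed $m$, and that $X_{n,m}=O_*(n^e)$ uniformly in $m\le n/2$.
\begin{itemize}
\item[(i)] For large $n$ and all $m\le n/2$, $|EX_{n,m}|\le Cm^e$.
\item[(ii)] Suppose that $X_{n,m}\to_dX_m$ for each fixed $m$, and that the moments of $X_m/m^e$ tend to those of a normal or constant variable $X$. Then $X_{n,m}/m^e\to_dX$ whenever $m\to\infty$ and $m/n\to0$.
\item[(iii)] If the uniform bound is only $O_*(n^{e+\delta})$ for every $\delta>0$, then (ii) remains true for $m\le n^{1-\varepsilon}$.
\end{itemize}
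\end{lemma}

\begin{proof}
We first show that the mean of a polynomial family is a polynomial in $m$ of bounded degree. In a product of entries $(GG')_{ij}=\sum_{a\le m}G_{ia}G_{ja}$, substitute $G=PG+QG$. The matrix $QG$ is independent of $PG$, and hence of $\Pi$. Integrate it out by Wick's formula, using $E(QG)_{ia}(QG)_{jb}=Q_{ij}1_{\{a=b\}}$. Each remaining summation index carries two factors of $PG$ or none, and so produces an entry of $PGG'P$ or a factor $m$.

It remains to consider monomials in the entries of $VV'$ and $V(n\Sigma)V'$. Realize $V$ as the first $m$ columns of a uniform orthonormal basis of the range of $P$, and $n\Sigma$ as the upper left corner of an independent $N\times N$ Wishart matrix. A monomial is a sum over a bounded number of indices in $\{1,\dots,m\}$. By exchangeability, the mean of a term depends only on the pattern of ties among its indices. A pattern with $j$ distinct values occurs $m(m-1)\cdots(m-j+1)$ times, which proves the claim.

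Fix $r\ge1$ and write $EX_{n,m}^r=\sum_{j\le\ell}c_{nj}m^j$, with $\ell\ge re$. Lagrange interpolation at $m=1,\dots,\ell+1$ gives $c_{nj}=O(1)$. Interpolation at $m=i\lfloor n/(2\ell+2)\rfloor$, $i=1,\dots,\ell+1$, gives $c_{nj}=O(n^{re-j})$. Use the first bound for $j\le re$ and the second for $j>re$. Then
\[
EX_{n,m}^r/m^{re}=c_{n,re}+O(1/m+m/n).
\]
Taking $r=1$ gives (i). In (ii), uniform integrability and interpolation give $c_{nj}\to c_j$, where $\sum c_jm^j=EX_m^r$ for every $m$. Thus $c_{re}=EX^r$, and the method of moments applies. In (iii) the error $m/n$ becomes $n^{r\delta}m/n$, and we take $\delta<\varepsilon/r$.
\end{proof}

For $g\in\mathbb R^m$ define
\[
h(g)=(\|g\|^2-m-2)g,\qquad H(g)=(\|g\|^2-m-4)gg'-(\|g\|^2-m-2)I_m ,
\]
and put $\widetilde M=n^{-1}\sum_iH(g_i)$. The statements about $M_0$ and $M_1$ in the next lemma are a conditional form of Lemmas 1 and 2 of \cite{NOTV}.

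\begin{lemma}\label{lem:fixed}
Fix $m$. Then $M_0=\widetilde M+O_*(n^{-1})$ and $\hat\sigma_1=v_n+2m+8+O_*(n^{-1/2})$. Moreover $\sqrt n(M_0,M_1,B_0)$ is $O_*(1)$ and converges in law to
\[
\bigl(\mathcal N,\ \sqrt v\,W_1,\ \sqrt{2m+4}\,U\bigr),\qquad \mathcal N=\sqrt{2m+8}\,W_0+2\eta I_m .
\]
Here $W_0,W_1$ are GOE matrices, $\eta$ and the entries of the $m\times q$ matrix $U$ are standard normal, and all are independent. The covariances of $\sqrt n\widetilde M$ are exactly those of $\mathcal N$.
\end{lemma}

\begin{proof}
Let $w_i'$ be the rows of $\sqrt nV$. Since $\sum w_iw_i'=nI_m$, $\sum w_iy_i'=0$ and $\sum a_i=0$, we have the identities
\[
M_0=\frac1n\sum_iH(w_i),\qquad M_1=\sum_ia_i(w_iw_i'-I_m),\qquad \sqrt nB_0=\sum_ih(w_i)y_i',
\]
and $\hat\sigma_1=v_n+2m+8+\tr(M_0+2M_1)$.

Put $\Gamma=G'\bar Y=O_*(1)$ and $\Lambda=G'G/n-I_m=O_*(n^{-1/2})$. Then $\Sigma=I_m+\Lambda-\Gamma\Gamma'/n$, and $\Sigma^{-1}=O_*(1)$ by the moments of the inverse Wishart law. Hence
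\[
w_i=\Sigma^{-1/2}(g_i-\Gamma\bar y_i)=g_i-\tfrac12\Lambda g_i-\Gamma\bar y_i+O_*(s_i).
\]
For any fixed polynomial $\phi$ this gives
\[
\phi(w_i)=\phi(g_i)-\nabla\phi(g_i)'\bigl(\tfrac12\Lambda g_i+\Gamma\bar y_i\bigr)+O_*(s_i).
\]
Let $b_i$ be nonrandom weights. Suppose that $E\nabla\phi(g_1)=0$, and that $Eg_1\nabla\phi(g_1)'=0$ or $\sum b_i=0$. After weighted summation, $\Lambda$ and $\Gamma$ multiply centered sums of independent terms. Rosenthal's inequality bounds these sums, and the Cauchy--Schwarz inequality bounds $\sum|b_i|s_i$. We obtain
\begin{equation}\label{eq:lin}
\sum_ib_i\phi(w_i)=\sum_ib_i\phi(g_i)+O_*\Bigl(\bigl(\textstyle\sum_ib_i^2s_i\bigr)^{1/2}\Bigr).
\end{equation}

Write $e_{j,a}$ for the monic Hermite polynomial of degree $j$ in the $a$th coordinate of $g$. For $a\ne b$,
\begin{gather*}
h_a=e_{3,a}+e_{1,a}\sum_{l\ne a}e_{2,l},\qquad H_{aa}=e_{4,a}+e_{2,a}\sum_{l\ne a}e_{2,l},\\
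H_{ab}=e_{3,a}e_{1,b}+e_{1,a}e_{3,b}+e_{1,a}e_{1,b}\sum_{l\ne a,b}e_{2,l}.
\end{gather*}
By orthogonality, \eqref{eq:lin} applies to all three sums above, and $H$, $h$ and $gg'-I_m$ are mutually uncorrelated. The variances of $h_a$, $H_{aa}$ and $H_{ab}$ are $2m+4$, $4m+20$ and $2m+8$. The only other nonzero covariance among distinct entries of $h$ and $H$ is $EH_{aa}H_{bb}=4$. The weights $n^{-1/2}$, $\sqrt n\,a_i$ and $y_i$ have bounded sums of squares and tend to zero uniformly. Rosenthal's inequality and Lyapunov's theorem complete the proof.
\end{proof}

\begin{lemma}\label{lem:uniform}
Uniformly in $m\le n/2$, we have $\Omega_{ij}=O_*(n^{-1/2})$, $d_i=O_*(n^{-1/2})$ and $F=O_*(n^2)$.
\end{lemma}

\begin{proof}
For a polynomial $f$ in the entries of $\Pi$ and $r\ge2$,
\begin{equation}\label{eq:poincare}
\|f-Ef\|_r\le C_rn^{-1/2}\bigl\|\,\|\nabla f\|_F\bigr\|_r .
\end{equation}
This is the moment form \cite{AS} of the logarithmic Sobolev inequality on $SO(N)$, whose constant is $O(1/N)$ \cite[Ch.~5]{Meckes}. It applies because $\Pi$ is a $2$-Lipschitz function of a uniform rotation.

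Put $\bar c=m/N$ and $\Xi=\Pi-\bar cP=\Pi-E\Pi$. By \eqref{eq:poincare}, $u'\Xi w=O_*(n^{-1/2})$ for nonrandom unit vectors $u,w$. Also
\[
\Omega_{ij}=\Xi_{ij}+\omega_{ij},\qquad d_i=\Xi_{ii}+\delta_i ,
\]
where $\omega_{ii}=-\bar ca_i$, $\omega_{ij}=-\bar cQ_{ij}$ for $i\ne j$, and $\delta_i=(1-\bar c)a_i$. Thus $\omega_{ij}=O(\sqrt{s_is_j})$ and $\delta_i=O(s_i)$, and the first two claims follow.

Define
\[
f_0=\sum_id_i^2\Omega_{ii},\qquad f_i=\sum_jd_j\Omega_{ij}^2\quad(1\le i\le n),\qquad f=\sum_id_if_i .
\]
Expanding $\|M\|_F^2=n^2\sum_{i,j}d_id_j\Pi_{ij}^2-4n\sum_id_i\Pi_{ii}+4m$, we find that the leading term cancels against $\hat\sigma_1$, and
\begin{equation}\label{eq:F}
\frac F{n^2}=n(2cf_0+f)-c\sum_id_i^2-4\sum_id_i\Omega_{ii}+4c-8c\Bigl(c+\frac1n\Bigr).
\end{equation}
It suffices to show that $f_0$ and $f$ are $O_*(n^{-1})$.

\emph{Means.} For orthonormal $u_1,u_2$ in the range of $P$, put $\xi_j=u_j'\Xi u_j$ and $\xi_{12}=u_1'\Xi u_2$. The variable $t=\bar c+\xi_1$ has the Beta$(m/2,(N-m)/2)$ law, so
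\begin{equation}\label{eq:beta}
E\xi_1^2=\frac{2\bar c(1-\bar c)}{N+2},\qquad E\xi_1^3=\frac{8\bar c(1-\bar c)(1-2\bar c)}{(N+2)(N+4)} .
\end{equation}
To find joint moments, regard $\Pi$ as fixed and $(u_1,u_2)$ as uniform. Given $u_1$, the vector $u_2$ is uniform on the unit sphere of a space of dimension $N-1$, on which $\Xi$ has trace $-\xi_1$. The vector $w=(\Pi-tI_n)u_1$ lies in this space and satisfies $\xi_{12}=w'u_2$, $\|w\|^2=t(1-t)$ and $w'\Pi w=t(1-t)^2$. The fourth moments of the uniform law on a sphere give
\begin{equation}\label{eq:cond}
E(\xi_2\xi_{12}^2\mid u_1)=\frac{-\xi_1\|w\|^2+2w'\Xi w}{N^2-1}=\frac{t(1-t)(2-4\bar c-3\xi_1)}{N^2-1}.
\end{equation}
Hence $E\xi_2\xi_{12}^2=O(n^{-2})$. As $E\xi_1=0$, also $E\xi_1\xi_2\xi_{12}^2=O(n^{-3})$.

For $i\ne j$, the normalized vectors $Pe_i$ and $Pe_j$ can be written as $u_1$ and $\varrho u_1+(1-\varrho^2)^{1/2}u_2$, with $\varrho=O(\sqrt{s_is_j})$. The law of $(\xi_1,\xi_2,\xi_{12})$ is symmetric in $\xi_{12}$. So, apart from the normalizing factors, $E\Xi_{ii}^a\Xi_{jj}^b\Xi_{ij}^l$ is a polynomial in $\varrho$ with the parity of $l$. Its coefficients are $O(n^{-(a+b+l)/2})$ and its constant term is $E\xi_1^a\xi_2^b\xi_{12}^l$. In particular,
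\begin{gather*}
E\Xi_{jj}\Xi_{ij}=O(n^{-1}\sqrt{s_is_j}),\qquad E\Xi_{ii}\Xi_{jj}\Xi_{ij}=O(n^{-3/2}\sqrt{s_is_j}),\qquad E\Xi_{jj}\Xi_{ij}^2=O(n^{-2}),\\
E\Xi_{ii}\Xi_{jj}\Xi_{ij}^2=P_{ii}^2P_{jj}^2E\xi_1\xi_2\xi_{12}^2+O(n^{-2}s_is_j).
\end{gather*}
Expand $\Omega_{ij}^2$, and use $d_id_j=\Xi_{ii}\Xi_{jj}+\delta_id_j+\delta_jd_i-\delta_i\delta_j$ and $n^{-1}\le s_i\le n^{-1/2}$. This yields
\[
Ed_j\Omega_{ij}^2=O(s_j/n),\qquad Ed_id_j\Omega_{ij}^2=O(s_is_j/n),\qquad i\ne j.
\]
On the diagonal, \eqref{eq:beta} shows that $Ed_i\Omega_{ii}^2$ and $Ed_i^2\Omega_{ii}$ are $O(s_i/n)$, and $Ed_i^2\Omega_{ii}^2=O(n^{-2})$ by the first two claims. Since $\sum s_i=q+1$, the means of $f_0$, $f_i$ and $f$ are all $O(n^{-1})$.

\emph{Fluctuations.} The gradients of $f_0$ and $f_i$ have at most $2n$ nonzero entries, each $O_*(n^{-1})$. By \eqref{eq:poincare}, $f_0$ and $f_i$ are $O_*(n^{-1})$. The $(i,j)$ entry of $\nabla f$ is $2d_id_j\Omega_{ij}+2f_i1_{\{i=j\}}$. Therefore $\|\nabla f\|_F=O_*(n^{-1/2})$, and a second use of \eqref{eq:poincare} gives $f=O_*(n^{-1})$.
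\end{proof}

\subsection{Limits of the blocks}

We return to the actual dimension $m=p-q$, with $m\to\infty$ and $m/n\to0$. Let $\beta_r$ be the $r$th moment of the semicircle law on $[-2,2]$.

\begin{lemma}\label{lem:limits}
We have $\hat\sigma_1/m\to_P2$, $\zeta_n\to_dN(0,1)$, $B_0'B_0/\tau^2\to_PI_q$, and $m^{-1}\tr(M_0/\tau)^r\to_P\beta_r$ for every $r$. If $m\le n^{1-\varepsilon}$, then also
\[
\tau^{-r-2}B_0'M_0^rB_0\to_P\beta_rI_q\qquad\text{and}\qquad\|M_0\|\le(2+o_P(1))\tau .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:transfer}, entry by entry, to the following families, where $\sigma=v+2m+8$ and $\nu=m(m+1)/2$.
\[
\begin{array}{c|c|c|c}
X_{n,m}&e&X_m&X\\\hline
\hat\sigma_1&1&\sigma&2\\
F&2&2\sigma(\chi^2_{\nu-1}-\nu)+(2\sigma+4m)\chi^2_1&N(0,16)\\
n^{r/2}\tr M_0^r&r+1&\tr\mathcal N^r&2^{r/2}\beta_r\\
n^{1+r/2}B_0'M_0^rB_0&r+2&(2m+4)U'\mathcal N^rU&2^{1+r/2}\beta_rI_q
\end{array}
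\]
They are polynomial, by \eqref{eq:F} and the identities $\tr M_0^r=\tr(\Delta_0\Pi)^r$ for $r\ge1$ and $B_0'M_0^rB_0=Y'(\Delta_0\Pi)^{r+1}\Delta_0Y$.

Lemma~\ref{lem:fixed} gives the bounds and the limits $X_m$ for fixed $m$. For $F$, note that the limit of $\sqrt nM$ has the law of $\sqrt\sigma W_0+2\eta I_m$, and separate its component along $I_m$. The convergence of $X_m/m^e$ with all moments follows from the central limit theorem for chi squared variables in the second row. In the last two rows it follows from Wigner's theorem, the independence of $U$ and $\mathcal N$, and the boundedness of $\|\mathcal N\|/m$ in every $L^r$.

Lemma~\ref{lem:uniform} gives the uniform bounds, since the entries of $\Delta_0$ are $O_*(n^{1/2})$. For the third row use $|\tr M_0^r|\le\sum_i|(\Delta_0)_{ii}|^r$. For the fourth row with $r=0$ use $\|B_0\|_F^2\le\sum_i(\Delta_0)_{ii}^2s_i$. For $r\ge1$ use $\|\Delta_0\|=O_*(n^{1/2+\delta})$ and Lemma~\ref{lem:transfer}(iii).

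It remains to bound $\|M_0\|$. Put $\mathcal E=\Sigma^{1/2}M_0\Sigma^{1/2}-\widetilde M$. Then $\mathcal E=G'DG+\gamma I_m$, where
\[
D=\frac1n\bigl\{P\Delta_0P-\diag(\|g_i\|^2-m-4)\bigr\},\qquad \gamma=\frac1n\tr GG'-m-2 .
\]
So $\tr(n\mathcal E)^{2r}$ is a polynomial family. By Lemma~\ref{lem:fixed} it is $O_*(1)$ for fixed $m$. Uniformly in $m\le n/2$ it is $O_*(n^{3r+1})$, because $\|G\|^2=O_*(n)$, $\tr D^{2r}=O_*(n^{1-r})$ and $\gamma=O_*(1)$. Lemma~\ref{lem:transfer}(i) now gives
\[
\|\mathcal E\|=O_P\bigl(m^{3/2+1/(2r)}/n\bigr),
\]
which is $o_P(\tau)$ if $r>1/\varepsilon$. It thus suffices to bound $\|\widetilde M\|$.

We use the moment universality theorem of Brailovskaya and van Handel \cite[Sec.~2.2.2]{BvH}. For a random symmetric $m\times m$ matrix $X$, put $[X]_{2r}=(m^{-1}E\tr X^{2r})^{1/(2r)}$. If $X=\sum X_i$ has independent centered symmetric terms, and $X_G$ is centered Gaussian with the same covariances, then
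\[
\bigl|[X]_{2r}-[X_G]_{2r}\bigr|\le Cr^2\Bigl(\sum_i[X_i]_{2r}^{2r}\Bigr)^{1/(2r)}
\]
with a universal constant $C$.

Take $X_i=H(g_i)/(m\sqrt n)$, $X_G=\mathcal N/m$ and $r=\lceil\log^2m\rceil$. The moments of $\chi^2_m$ give $\|\,\|H(g_i)\|\,\|_{2r}\le Cr^2m^{3/2}$. The right side is therefore $O(r^4n^{1/(2r)}\sqrt{m/n})=o(1)$. Gaussian concentration gives $\|\,\|W_0\|\,\|_{2r}\le2\sqrt m+C\sqrt r$, so $[X_G]_{2r}\le2\sqrt2+o(1)$. Since $r\to\infty$ and $m^{1/(2r)}\to1$, Markov's inequality yields $\sqrt n\|\widetilde M\|/m\le2\sqrt2+o_P(1)$, as required.
\end{proof}

\begin{lemma}\label{lem:signal}
We have $\|M_1\|=o_P(\tau)$, $\|L-\widetilde K\|=o_P(\tau)$ and $\|B_1\|_F^2=o_P(\tau)$. In case (a), $\|B_1\|_F^2=o_P(\tau^2)$.
\end{lemma}

\begin{proof}
Let $D=P\diag(a_i)P$, so that $M_1=\Sigma^{-1/2}G'DG\Sigma^{-1/2}$. Apply Bernstein's inequality for Gaussian quadratic forms on a $1/4$-net of the unit sphere with at most $9^m$ points \cite{Vershynin}. This gives
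\[
\|G'DG\|\le|\tr D|+O_P\bigl(\sqrt m\|D\|_F+m\|D\|\bigr).
\]
Here $\tr D=-v_n/n$, $\|D\|_F=O(n^{-1/2})$ and $\|D\|=o(n^{-1/2})$. The first claim follows.

Next, $L-\widetilde K=nY'\diag(\Omega_{ii})Y$ has mean $-\bar c(\widetilde K+2I_q)=O(m/n)$. Up to a constant, each entry is $\tr(V'DV)$ for a diagonal $D$ with $\|D\|_F^2\le n^2\sum s_i^2=O(n)$. Each of the $m$ terms of this trace has variance at most $2\|D\|_F^2/N^2$. The terms are nonpositively correlated, since they extend to $N$ exchangeable terms with a constant sum. The entry thus has variance $O(m/n)=o(\tau^2)$.

Finally, $E\|B_1\|_F^2=\bar c\|P\Delta_1Y\|_F^2\le Cmn\sum s_i^3$. This is $o(m/\sqrt n)$ by \eqref{eq:signal}, and $o(m^2/n)$ in case (a).
\end{proof}

The last lemma is deterministic. Its two parts are versions of standard perturbation arguments; see \cite{ET} and \cite{BGN}, respectively.

\begin{lemma}\label{lem:det}
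Consider a sequence of symmetric matrices $\mathcal A=\left(\begin{smallmatrix}\Theta&C'\\C&W\end{smallmatrix}\right)$, where $\Theta$ has fixed order $l$.
\begin{itemize}
\item[(i)] Suppose that $t=1/\|\Theta^{-1}\|\to\infty$, $\|W\|=O(1)$ and $\|C\|^2=o(t)$. Then $l$ eigenvalues of $\mathcal A$ have modulus at least $t$, and their eigenspace approaches the span of the first $l$ coordinates. The others are the eigenvalues of a symmetric matrix $\bar W$ with $\|\bar W-W\|\to0$ and $\|\bar W\|_F^2-\|W\|_F^2\to0$.
\item[(ii)] Suppose that the singular values of $\Theta$ tend to finite $t_1\ge\dots\ge t_l$, and put $t_j=0$ for $j>l$. Suppose that the spectral distribution of $W$ tends to the semicircle law, $\limsup\|W\|\le2$, and $C'W^rC\to\beta_rI_l$ for all $r\ge0$. Then the $j$th largest singular value of $\mathcal A$ tends to $\rho(t_j)$ for every fixed $j$.
\end{itemize}
\end{lemma}

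\begin{proof}
(i) Eventually the map $X\mapsto\Theta^{-1}(XW+XCX-C')$ sends the ball $\|X\|\le2\|C\|/t$ into itself, and so has a fixed point $X$ there. Then
\[
\mathcal A\binom XI=\binom XI(W+CX),\qquad \|X\|\to0,\qquad\|CX\|\to0 .
\]
Let $S=(I+X'X)^{1/2}$. In the orthonormal basis $\binom XIS^{-1}$ of this invariant subspace, $\mathcal A$ acts as $\bar W=S(W+CX)S^{-1}$. Thus $\|\bar W-W\|\to0$. Since $CX$ has rank at most $l$, also $\tr\bar W^2=\tr(W+CX)^2=\tr W^2+o(1)$. The submatrix $\Theta$ forces $l$ singular values of $\mathcal A$ to be at least $t$. They must belong to the orthogonal complement, which is the range of $\binom I{-X'}$.

(ii) Take $t>1$ different from all $t_j$, and put $x=\rho(t)$. The Neumann series gives
\[
C'(xI-W)^{-1}C\to\sum_r\beta_rx^{-r-1}I_l=t^{-1}I_l .
\]
The Schur complement of the negative definite block $W-xI$ in $\mathcal A-xI$ is therefore $\Theta-tI_l+o(1)$. The same argument applies to $-\mathcal A$. By Sylvester's law of inertia, the number of singular values of $\mathcal A$ above $\rho(t)$ is eventually $\#\{j:t_j>t\}$. Interlacing and the semicircle law show that the $j$th singular value is at least $2-o(1)$. Together these facts prove the claim.
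\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:limits} gives the claims about $\hat\sigma_1$ and $\zeta_n$. Put $J_k=\tau^{-2}(\sum_{j>k}\lambda_j^2-\|M\|_F^2)$. The numerator of $Z_k$ equals
\[
F+2p^2J_k-\hat\sigma_1(q-k)(2m+1+q-k),
\]
and its denominator is $4p^2(1+o_P(1))$. Hence
\begin{equation}\label{eq:Z}
Z_k=\zeta_n+\bigl(\tfrac12+o_P(1)\bigr)J_k-(q-k)+o_P(1).
\end{equation}

Suppose first that $p\le n^{1-\varepsilon}$. This is automatic in (i), where $\tau\to0$. Along further subsequences, the countably many limits in probability in Lemmas~\ref{lem:limits} and~\ref{lem:signal} hold almost surely, so we may use Lemma~\ref{lem:det}. Divide \eqref{eq:block} by $\tau$, and rotate the first $q$ coordinates so that $L$ is diagonal with entries of decreasing modulus. The limits $\beta_rI_q$ are unaffected by this rotation.

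Let $l$ be the number of infinite $\theta_j$. Lemma~\ref{lem:det}(i) applies to the first $l$ coordinates. Indeed, in case (a) the matrix $B/\tau$ is bounded. In case (b) we have $l=q$, $t$ is of order $1/\tau$, and $\|B/\tau\|^2=o(1/\tau)$. Lemma~\ref{lem:det}(ii) then applies to the remaining block, whose upper left corner has order $q-l$. We obtain \eqref{eq:eig} and
\[
J_l\to_P\sum_{j>l}\theta_j^2+2(q-l).
\]
If $k<l$, then $J_k\ge J_l+\lambda_l^2/\tau^2\to_P\infty$, which proves (i). If $k\ge l$, the identity $\rho(\theta)^2=\theta^2+2+\psi(\theta)$ gives
\[
J_k=J_l-\sum_{l<j\le k}\lambda_j^2/\tau^2\to_P2\mu_k+2(q-k).
\]
With \eqref{eq:Z}, this proves (ii) and (iii) for $p\le n^{1-\varepsilon}$.

For the remaining claims it suffices to consider subsequences with $p>n^{2/3}$. Then $\tau\to\infty$, all $\theta_j$ vanish, $\mu_k=-k$, and case (a) holds. By Lemmas~\ref{lem:limits} and~\ref{lem:signal},
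\[
J_0=\tau^{-2}\bigl(\|L\|_F^2+2\|B\|_F^2\bigr)\to_P2q .
\]
The semicircle law for $M/\tau$ and interlacing give $|\lambda_j|/\tau\ge2-o_P(1)$ for fixed $j$. Thus $J_k\le2q-4k+o_P(1)$, and \eqref{eq:Z} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the proof of Lemma~\ref{lem:uniform}, and put $w=c(1-c)$. For $q=0$, the variables $d_i=\Omega_{ii}=\Xi_{ii}$ have the law of $(N/n)\xi_1$. By the moments of the beta law,
\[
E\sum_id_i^2\to2w,\qquad nE\sum_id_i^3\to8w(1-2c),\qquad nE\sum_id_i^4\to12w^2 .
\]
The $d_i$ are exchangeable and sum to zero, so $Ed_1d_2=O(n^{-2})$. As $s_i=1/n$, the moment bounds in that proof and \eqref{eq:cond} give
\[
n^3Ed_1d_2\Omega_{12}^2=n^3E\xi_1\xi_2\xi_{12}^2+o(1)\to4w(1-2c)^2-6w^2 .
\]
Substitution in \eqref{eq:F} yields
\[
EF/n^2\to16cw(1-2c)+6w^2+4w(1-2c)^2-2(4+c)w+4c-8c^2=-2c^3(13-11c).
\]
By \eqref{eq:poincare}, $\sum d_i^2\to_P2w$, so $2m\hat\sigma_1/n^2\to_P4cw$. The claim follows because $Z_0=F/(2m\hat\sigma_1)$ and $F/n^2$ is bounded in $L^2$.
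\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
By Lemma~\ref{lem:det}(i), the first $q$ eigenvectors of \eqref{eq:block} form a matrix $\binom OX$ with $\|X\|\to_P0$ and $O'O\to_PI_q$. Given the data, the bootstrap sample follows the NGCA model with a signal that is uniform on the rows of $\sqrt n(YO+VX)$.

Chevet's inequality \cite{Vershynin} bounds the norm of $G$, as a map from $\ell^2$ to $\ell^4$, by $O_P(n^{1/4}+\sqrt m)$. Also $\|QG\|=O_P(\sqrt m)$. As $m=o(\sqrt n)$, the corresponding norm of $\sqrt nV$ is $O_P(n^{1/4})$. The empirical fourth moment of the rows of $\sqrt nVX$ therefore tends to zero in probability.

Pass to a subsequence along which the law of $z_1$ converges weakly, together with its fourth moments. The limit has nonsingular $K$, and the empirical law of the $\sqrt n\,y_i$ converges to it in the same sense, in probability. Along a further subsequence all these limits hold almost surely. The bootstrap signal laws then satisfy (A1) almost surely, and Theorem~\ref{th:main}(ii) applies with $\mu_q=0$.
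\end{proof}

\end{document}
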